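# Tensor Attention with Any Temperature and Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention of order $t$ scores $t$-tuples of tokens, and direct evaluation on a context of length $n$ takes $n^t$ time. Gupta, Huang, Saha, Xu and Ye showed that ordinary attention ($t=2$) is truly subquadratic at every temperature when the head dimension $d$ is constant. For higher orders, the existing algorithms either need high temperature or take at least $n^{\lceil t/2\rceil}$ time. We ask whether the exponent has to grow with the order.

The answer depends on signs. For nonnegative queries and keys and every fixed $d\ge2$, we compute tensor attention of every order in time $n^{d-1}\cdot\mathrm{poly}(t,\log(nB/\varepsilon))$, where $B$ bounds the entries and $\varepsilon$ is the error. For $d=1$ we obtain near-linear time with arbitrary signs. The main tool is an approximation of the exponential by a polynomial of very high degree with very few monomials.

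In contrast, one negative query coordinate at $d=2$ makes the problem $t$-SUM-hard, and NP-hard for unbounded $t$. Unless 3SUM has an almost-linear algorithm, our results identify every constant dimension in which almost-linear time is possible. We also prove an unconditional separation. For large orders, the worst-case approximate rank of the attention tensor is $\tilde\Theta(n^{d-1})$ on nonnegative inputs, but $\Omega(n^{\lfloor t/2\rfloor})$ on signed inputs with $d=2$.

## 1 Introduction

An attention head compares tokens two at a time. Sanford, Hsu and Telgarsky [SHT23] showed that one small layer of such heads cannot detect a simple relation among three tokens, while a head that scores triples can. This prompted the study of higher-order attention [AS24, K+25, CPA26], whose main drawback is its cost.

We write $\odot$ for the entrywise product and $X_j$ for row $j$ of a matrix $X$.

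**Definition 1.1 (Tensor Attention).** Let $t\ge2$. The input consists of queries $X^1$, keys $X^2,\dots,X^t$ and values $V^2,\dots,V^t$, all in $\mathbb R^{n\times d}$. For a tuple $J=(j_1,\dots,j_t)\in[n]^t$, define
$$z(J)=X^1_{j_1}\odot\cdots\odot X^t_{j_t},\qquad S(J)=\sum_{l=1}^d z_l(J),\qquad A(J)=\frac{e^{S(J)}}{\sum_{J':\,j'_1=j_1}e^{S(J')}}.$$
We call $S(J)$ the *score* and $A$ the *attention tensor*. The tuples with $j_1=i$ form *row* $i$. The output has rows
$$O_i=\sum_{J:\,j_1=i}A(J)\;V^2_{j_2}\odot\cdots\odot V^t_{j_t}.$$

**Definition 1.2 ($\mathsf{TAttC}(n,d,t,B,\varepsilon)$).** Given an input with entries in $[-B,B]$, compute every entry of $O$ up to additive error $\varepsilon$.

Lowering the softmax temperature amounts to scaling up the queries. An algorithm therefore handles *any temperature* if its running time is polylogarithmic in $B$. Gupta, Huang, Saha, Xu and Ye [GHSXY25] gave such an algorithm for $t=2$ and constant $d$, with running time $\tilde O(n^{2-1/d})$. Huang and Chen [HC26] have since improved the exponent. Large scores are even harder to avoid at higher orders, since entries of size $2$ already produce scores of size $2^t$.

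Two approaches are available for $t\ge3$. The polynomial method takes almost-linear time when the entries are small enough to keep all scores $o(\log n)$ [AS24, CPA26]. At any temperature, one can *flatten* the instance by treating the first half of a tuple as a query and the second half as a key. With [HC26], this takes time
$$\tilde O\big(n^{tk/(k+1)}+n^{\lceil t/2\rceil}\big),\qquad k=\lfloor d/2\rfloor. \tag{1}$$
We know of no better earlier bound. It is at least quadratic for every $t\ge3$, and its exponent is linear in $t$.

> *Question 1: In constant head dimension and at any temperature, must the exponent of $n$ grow with the order?*

> *Question 2: In which dimensions can higher-order attention be computed in almost-linear time at any temperature?*

Both answers turn on cancellation inside the scores. Let $M_i$ be the largest score in row $i$, and let $\bar M_i$ be the largest value of $\|z(J)\|_1$ in that row. We call
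$$\Phi=\max_i\,(\bar M_i-M_i)$$
the *frustration* of the input. It is zero at every temperature if the queries and keys are nonnegative, as they are after a ReLU. It is also zero if the rows of one key matrix are closed under changing the signs of coordinates. In general $\Phi\le2dB^t$. The values play no role in $\Phi$.

**Theorem 1.3.** *Fix $d\ge2$. Given an upper bound $\Phi$ on the frustration, a randomized algorithm solves $\mathsf{TAttC}(n,d,t,B,\varepsilon)$ in time*
$$n^{d-1}\cdot\mathrm{poly}\big(t,\Phi,\log(nB/\varepsilon)\big).$$
*For $d=1$, time $n\cdot\mathrm{poly}(t,\log(nB/\varepsilon))$ suffices on all inputs.*

For $\Phi=0$, this improves on (1) whenever $t\ge d+2$, and for every $t\ge3$ when $d\le2$. The running time stays polynomial even if $t$ is as large as $n$.

The method also applies to *clique attention*, which uses the score $\sum_{s<s'}\langle X^s_{j_s},X^{s'}_{j_{s'}}\rangle$ in Definition 1.1. The case $t=3$ is Strassen attention [K+25]. Here no condition on signs is needed.

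**Theorem 1.4.** *For fixed $d\ge1$, a randomized algorithm computes clique attention of order $t$ up to error $\varepsilon$ in time $n^{d}\cdot\mathrm{poly}(t,\log(nB/\varepsilon))$.*

For tensor attention, the dependence on $\Phi$ and the growth of the exponent with $d$ both reflect hardness.

**Theorem 1.5 (Informal Theorem 5.2).** *Tensor attention with $d=2$ is at least as hard as $t$-SUM, even with positive keys and one negative query coordinate. With nonnegative queries and keys, it is at least as hard as $\min(d,t)$-SUM.*

Thus the polynomial dependence on $\Phi$ cannot be made polylogarithmic unless $\mathsf{NP}\subseteq\mathsf{BPP}$. In [GHSXY25], the role of $B$ is compared to the role of large numbers in Knapsack. For tensor attention the comparison is exact: the case $d=2$ is NP-hard and has a pseudo-polynomial algorithm. We also obtain an answer to Question 2.

**Corollary 1.6.** *Suppose that 3SUM on polynomially bounded integers has no randomized $n^{1+o(1)}$ time algorithm. Fix $d$ and $t\ge3$, and let $B$ and $1/\varepsilon$ be arbitrary polynomials in $n$. Tensor attention has an $n^{1+o(1)}$ time algorithm for all inputs if and only if $d=1$. It has one for nonnegative queries and keys if and only if $d\le2$.*

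**Unconditional Bounds.** Our main algorithm, like the polynomial method, approximates $A$ by a sum of rank-one tensors. Let $\mathrm{rank}_\varepsilon(A)$ be the least tensor rank of an approximation with $\ell_1$ error at most $\varepsilon$ in every row. The exponent $d-1$ is optimal for this quantity.

**Theorem 1.7.** *Fix $d\ge2$. Every input satisfies $\mathrm{rank}_\varepsilon(A)\le n^{d-1}\mathrm{poly}(t,\Phi,\log(nB/\varepsilon))$. For $t\ge2d-2$, some nonnegative input has $\mathrm{rank}_{1/4}(A)\ge n^{d-1}/2$. For $d=2$, some signed input has $\mathrm{rank}_{1/4}(A)\ge n^{\lfloor t/2\rfloor}/2$. Both examples have $\log B=O(t\log n)$.*

We do not prove that $n^{d-1}$ time is optimal for general algorithms when $d\ge3$.

| $d$ | Queries and keys | Previous time | Our time | Hardness | Rank lower bound |
|---|---|---|---|---|---|
| $1$ | arbitrary | $n^{\lceil t/2\rceil}$ | $n$ | – | – |
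| $2$ | nonnegative | $n^{\lceil t/2\rceil}$ | $n$ | – | $n$ |
| $\ge3$ | nonnegative | (1) | $n^{d-1}$ | $\min(d,t)$-SUM | $n^{d-1}$ if $t\ge2d-2$ |
| $\ge2$ | arbitrary | (1) | $n^{d-1}\mathrm{poly}(\Phi)$ | $t$-SUM | $n^{\lfloor t/2\rfloor}$ |

*Table 1: Tensor attention at any temperature, omitting factors $\mathrm{poly}(t,\log(nB/\varepsilon))$.*

### 1.1 Technical Overview

Suppose for now that the input is nonnegative and that every row has maximum score $\Lambda$. The Taylor series
$$e^{S(J)}=\sum_{m\in\mathbb N^d}\frac{z(J)^m}{m!}=\sum_{m\in\mathbb N^d}\frac1{m!}\prod_{s=1}^t(X^s_{j_s})^m$$
is a sum of rank-one tensors. Truncating it by degree leaves about $\Lambda^d$ terms, which is why the polynomial method needs high temperature. We allow high degrees and discard almost all monomials instead.

**One Tuple Needs Few Monomials.** For a scalar $z$, the terms $z^m/m!$ form a smooth bump of width about $\sqrt z$ around $m=z$. A few evenly spaced terms determine its sum to high precision. We construct one reweighted subseries that has this property for all $z$ simultaneously.

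**Few Tuples Choose the Monomials.** There are $n^t$ tuples, each with its own bump. However, $\log z(J)^m=\sum_s\langle m,\log X^s_{j_s}\rangle$. For a given $m$, the tuple with the largest term is therefore a vertex of the Minkowski sum of $t$ point sets in $\mathbb R^d$. There are only $n^{d-1}\mathrm{poly}(t)$ vertices. A monomial that is negligible for all of them is negligible for every tuple.

**Reduction to Ordinary Attention.** The sum $\sum_j(X^s_j)^m$ is an ordinary attention sum with query $m$ and keys $\log X^s_j$. Hence $t$ calls to ordinary attention sum our polynomial over all tuples. We handle unequal row maxima by interpolating in the temperature.

With signed inputs, the error is proportional to $e^{\bar M_i}$, while the row sum may be as small as $e^{M_i}$. This costs $O(\Phi)$ extra bits of precision.

**Outline.** Section 3 proves Theorem 1.3 and the rank upper bound. Section 4 treats clique attention. Section 5 contains the lower bounds.

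### 1.2 Related Work

**Ordinary Attention.** Alman and Song [AS23] introduced the polynomial method for attention. After [GHSXY25], Huang and Chen [HC26] reached time $\tilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ for $d\ge2$. We use their algorithm as a subroutine and borrow their interpolation in the temperature. Interpolating exponentials on geometric intervals goes back at least to Rokhlin [Rok88].

**Convex Optimization and Spin Systems.** Maximizing a convex function by listing the vertices of a low-dimensional Minkowski sum is classical [GS93, OR04]. The $O((tn)^{d-1})$ bound on the number of vertices is due to Weibel [Wei12]. These ideas find the best tuple, whereas we must sum over all tuples.

The Gaussian identity in Section 4 is the Hubbard–Stratonovich transform, which also underlies positive random features [C+21]. Koehler, Lee and Risteski [KLR22] apply it to low-rank Ising models, with time polynomial in the interaction strength. Our signed reduction adapts the familiar encoding of number partitioning as a repulsive rank-one interaction.

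**Hardness Assumptions.** The lower bound of [AS24] assumes the Strong Exponential Time Hypothesis. Refutations of that hypothesis and of the quadratic 3SUM hypothesis were announced in 2026 (see the account in [Rec26]). We therefore state our hardness results as reductions and draw consequences only from much weaker assumptions.

## 2 Preliminaries

Logarithms are natural and $0\in\mathbb N$. Absolute values and logarithms of vectors are entrywise. For $m\in\mathbb N^d$, let $z^m=\prod_lz_l^{m_l}$ and $m!=\prod_lm_l!$. We assume that $n,B\ge2$ are integers and that $\varepsilon<1/2$. Constants may depend on $d$. Randomized algorithms succeed with probability at least $0.99$.

The notation $\tilde O(\cdot)$ hides factors $\mathrm{poly}(t,\Phi,\log(nB/\varepsilon))$, with $\Phi$ omitted in Sections 3.1 and 4. A *tolerance* is any prescribed $\eta\in(0,1)$ with $\log(1/\eta)=\tilde O(1)$. We compute with $\tilde O(1)$-bit numbers and represent large exponentials by their logarithms. Elementary functions and $\log m!$ can be evaluated to this precision in $\tilde O(1)$ time, the latter by Stirling's series.

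**Rounding.** Move every query and key entry to a nonzero multiple of $2^{-\ell}$ in $[-B,B]$, at distance at most $2^{-\ell}$. Each $z(J)$ moves by at most $\delta=dtB^t2^{-\ell}$ in $\ell_1$ norm. The output changes by $O(\delta B^t)$, and $\Phi$ changes by at most $2\delta$. We may thus assume that these entries are nonzero and have $\tilde O(1)$ bits.

**Row Sums.** For weights $v=(v_2,\dots,v_t)$ with $v_s\in[-B,B]^n$, let
$$Z_i(v)=\sum_{J:\,j_1=i}e^{S(J)}\prod_{s\ge2}v_s(j_s).$$
Every output entry is a ratio $Z_i(v)/Z_i(\mathbf 1)$ of magnitude at most $B^{t-1}$, and $Z_i(\mathbf 1)\ge e^{M_i}$. It therefore suffices to compute the row sums up to additive error
$$\frac{\varepsilon}{8B^t}\,e^{M_i}. \tag{2}$$

We use the following algorithm for ordinary attention.

**Theorem 2.1 ([HC26], Theorems 1.1 and 1.2 and Section 1.2.2).** *Fix $D$ and let $k=\lfloor D/2\rfloor$. Suppose we are given $q_1,\dots,q_a,y_1,\dots,y_b\in\mathbb Q^D$, weights $w_j\in\mathbb Q$ and $\eta>0$. A Las Vegas algorithm computes every $H_i=\max_j\langle q_i,y_j\rangle$ exactly, and every sum $\sum_jw_je^{\langle q_i,y_j\rangle-H_i}$ up to error $\eta$. Its expected time is $(ab)^{k/(k+1)}+a+b$, times a polynomial in the bit length and $\log(ab/\eta)$.*

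In our calls, for some $D\ge2$, one side has $O(n)$ points, the other has $\tilde O(n^{D-1})$ points, and the dimension is at most $D+1$. Since $\lfloor(D+1)/2\rfloor\le D-1$, such a call takes $\tilde O(n^{D-1})$ time.

For an interval $I$, let $5I$ be the concentric interval of five times the length.

**Lemma 2.2.** *For $g\ge2$, there are nodes $x_1,\dots,x_g\in I$ whose Lagrange basis satisfies $\sum_a|c_a(x)|=O(\log g)$ on $I$. For every real $\alpha$ and every $x\in I$,*
$$\Big|e^{\alpha x}-\sum_ac_a(x)e^{\alpha x_a}\Big|\le2^{-g}\max_{x'\in5I}e^{\alpha x'}.$$

*Proof.* Take close rational approximations of the Chebyshev nodes, for which the first bound is standard. The interpolation remainder is at most $\frac{(|\alpha||I|)^g}{g!}\max_{x'\in I}e^{\alpha x'}$. Now use $y^g/g!\le2^{-g}e^{2y}$ for $y\ge0$. ∎

## 3 Fast Tensor Attention for Constant Head Dimension

### 3.1 Warm-up: $d=1$

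**Lemma 3.1.** *$\mathsf{TAttC}(n,1,t,B,\varepsilon)$ can be solved deterministically in $\tilde O(n)$ time.*

*Proof.* Let $[a_s,b_s]$ be the smallest interval containing all products $X^2_{j_2}\cdots X^s_{j_s}$, with $a_1=b_1=1$. Each interval is obtained from the previous one in $O(n)$ operations.

Cover $[a_s,b_s]$ by two end intervals of length at most $B^{-t}/2$ and by intervals $I$ with $5I\subseteq[a_s,b_s]$. Geometrically growing lengths give $\tilde O(1)$ intervals. Let $G_s$ consist of the $g$ nodes of Lemma 2.2 from each interval, or of one point if $a_s=b_s$. For $|\alpha|\le B^t$, piecewise interpolation of $e^{\alpha x}$ has error at most
$$e\,2^{-g}\max(e^{\alpha a_s},e^{\alpha b_s}). \tag{3}$$

We maintain signed weights on $G_s$, starting with weight $1$ on $G_1=\{1\}$. At stage $s\ge2$, each point $y\in G_{s-1}$ of weight $\omega$ produces the points $yX^s_j\in[a_s,b_s]$ with weights $\omega v_s(j)$. We transfer these weights to $G_s$ using the Lagrange coefficients. After stage $t$, we estimate $Z_i(v)$ by the weighted sum of $e^{X^1_iy}$ over $y\in G_t$.

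To bound the error of stage $s$ in row $i$, fix $j_{s+1},\dots,j_t$ and put $\alpha=X^1_i\prod_{s'>s}X^{s'}_{j_{s'}}$. Both $\alpha a_s$ and $\alpha b_s$ are scores in row $i$, so (3) is at most $2^{-g}e^{M_i+1}$. Each stage multiplies the total absolute weight by $O(nB\log g)$. Summing over the later indices and the stages, the error is at most
$$t\cdot\big(O(nB\log g)\big)^t\,2^{-g}e^{M_i+1}.$$
This meets (2) for some $g=\tilde O(1)$, and every stage takes $\tilde O(n)$ time. ∎

### 3.2 Algorithm for Constant Head Dimension

We now fix $d\ge2$.

**Step 1: Thinning the Taylor Series.**

**Lemma 3.2.** *Let $\Lambda\ge1$, $\eta\in(0,1)$ and $r=\lceil\log_2(9\sqrt\Lambda/\eta)\rceil$. There are explicit weights $w(m)\in[0,3\sqrt\Lambda]$, for $m\in\mathbb N$, with the following properties.*

*(a) For every real $z$, we have $\big|\sum_mw(m)z^m/m!-e^z\big|\le\eta e^{|z|}$.*

*(b) Given $z\in[0,\Lambda]$, we can list a set $W(z)$ of $O(r^{3/2})$ integers of size $O(\Lambda+r)$ such that $\sum_{m\notin W(z)}w(m)z^m/m!\le\eta e^z$.*

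*Proof.* Let $K=\lceil\log_9\Lambda\rceil$, so that $3^K\le3\sqrt\Lambda$. Put $\psi_0=1$, $\psi_{K+1}=0$ and
$$\psi_k(m)=\big(1-e^{-m/(4r9^k)}\big)^r\qquad(1\le k\le K).$$
The functions $\phi_k=\psi_k-\psi_{k+1}$, for $0\le k\le K$, are nonnegative and sum to $1$. Define
$$w(m)=\sum_{k=0}^K3^k\,\mathbf 1[3^k\mid m]\,\phi_k(m).$$
Then $0\le w(m)\le3^K$. Below, $N$ is a Poisson variable with mean $|z|$.

(a) The error equals $\sum_{k=1}^KR_k$, where, writing $h=3^k$,
$$R_k=\sum_m\big(h\,\mathbf 1[h\mid m]-1\big)\,\phi_k(m)\,\frac{z^m}{m!}.$$

Suppose first that $|z|\ge rh^2$. By the binomial theorem, $\phi_k(m)$ is a combination of functions $\rho^m$ with $0<\rho\le1$. The absolute values of its coefficients sum to at most $2^{r+1}$. With $\zeta=e^{2\pi\mathrm i/h}$,
$$\sum_m\big(h\,\mathbf 1[h\mid m]-1\big)\frac{(\rho z)^m}{m!}=\sum_{j=1}^{h-1}e^{\rho z\zeta^j}.$$
Since $h$ is odd, $|\mathrm{Re}\,\zeta^j|\le\cos(\pi/h)\le1-2/h^2$. Hence
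$$|R_k|\le2^{r+1}h\,e^{|z|-2r}\le2h\,2^{-r}e^{|z|}.$$

Suppose next that $|z|<rh^2$. The moment $\mathbb E[N^r]$ is a polynomial in $|z|$ whose $i$-th coefficient is a Stirling number of the second kind, at most $\binom ri r^{r-i}$. Thus $\mathbb E[N^r]\le(|z|+r)^r\le(2rh^2)^r$. As $\phi_k(m)\le(m/(4rh^2))^r$, we get $|R_k|\le h\,2^{-r}e^{|z|}$.

Summing over $k$ bounds the error by $3\cdot3^K2^{-r}e^{|z|}\le\eta e^{|z|}$.

(b) Let $\Delta=2\sqrt{rz}+4r$. The Poisson tail bound gives
$$\Pr[|N-z|>\Delta]\le2e^{-\Delta^2/(2(z+\Delta))}\le2e^{-r}.$$
Let $\kappa$ be the largest $k\ge1$ with $8r^29^k\le z$, or $0$ if there is none. Then $\kappa\le K$ and $z<72r^29^\kappa$. Let $W(z)$ be the nonnegative multiples of $3^\kappa$ within distance $\Delta$ of $z$. There are at most $1+2\Delta/3^\kappa=O(r^{3/2})$ of them.

Consider $m\notin W(z)$ with $|m-z|\le\Delta$. Then $\kappa\ge1$, so $z\ge72r^2$ and $m\ge z/2\ge4r^29^\kappa$. Only the terms with $k<\kappa$ contribute to $w(m)$, which gives
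$$w(m)\le3^K(1-\psi_\kappa(m))\le3^Kre^{-r}.$$
The omitted terms therefore sum to at most $3^K(r+2)e^{-r}e^z\le\eta e^z$. ∎

**Step 2: Listing the Extreme Tuples.** For points $u_{s,j}$ with $s\in[t]$ and $j\in[n]$, write $u(J)=\sum_su_{s,j_s}$.

**Lemma 3.3.** *Fix $D\ge2$. Suppose we are given points $u_{s,j}\in\mathbb R^D$ of magnitude $2^{\tilde O(1)}$ and a tolerance $\gamma$. In $\tilde O(n^{D-1})$ expected time, we can find a set $\mathcal V\subseteq[n]^t$ of size $\tilde O(n^{D-1})$ such that*
$$\max_{E\in\mathcal V}\langle m,u(E)\rangle\ge\max_J\langle m,u(J)\rangle-\gamma\|m\|_1\qquad\text{for all }m\in\mathbb R^D.$$
*The failure probability can be made smaller than any tolerance.*

*Proof.* Repeat points if necessary so that $n>D$. Move every coordinate independently to a random point of a fine rational grid, at distance at most $\gamma/(2t)$. It suffices to find exact maximizers for the moved points.

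Consider $D$ differences $u_{s,j}-u_{s,j'}$ whose index pairs form a forest on $[t]\times[n]$. Their determinant is a nonzero polynomial in the coordinates. There are at most $(tn^2)^D$ such determinants. By the Schwartz–Zippel lemma, a grid with $\tilde O(1)$-bit points makes all of them nonzero with the required probability.

Let $T_s(m)$ be the set of indices $j$ maximizing $\langle m,u_{s,j}\rangle$. Differences within $T_s(m)$ are orthogonal to $m$, so
$$\sum_s\big(|T_s(m)|-1\big)\le D-1\qquad\text{for all }m\ne0. \tag{4}$$
Also, every $C_s=\mathrm{conv}\{u_{s,j}:j\in[n]\}$ is full-dimensional.

A linear function on $C=\sum_sC_s$ attains its maximum at a vertex, and every vertex lies on a facet. The vertices of the facet with outer normal $m$ have the form $u(J)$ with $J\in\prod_sT_s(m)$. By (4), this product has at most $2^{D-1}$ elements. Let $\mathcal V$ be the union of these products over all facets.

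It remains to list the facets. By (4), at most $D-1$ of the sets $T_s(m)$ are not singletons. Every facet normal of $C$ is therefore a facet normal of $\sum_{s\in I}C_s$ for some $I\subseteq[t]$ with $|I|\le D-1$.

For each such $I$, form the Cayley polytope $\mathrm{conv}\bigcup_{s\in I}(C_s\times\{\mathbf e_s\})$, where the $\mathbf e_s$ are the standard basis of $\mathbb R^I$. Its facets that meet all $|I|$ layers correspond to the facets of $\sum_{s\in I}C_s$. Their vertices give $T_s(m)$ for $s\in I$. This polytope has $O(n)$ vertices and dimension $D+|I|-1\le2D-2$. It has $O(n^{D-1})$ facets, which can be computed in $O(n\log n+n^{D-1})$ operations [Cha93].

For each facet meeting all layers, the indices in $I$ already give equality in (4). The other sets $T_s(m)$ are thus singletons. We find them with one call to Theorem 2.1 for each $s$, using an extra coordinate to encode the index $j$ in the low-order bits of the score. ∎

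**Step 3: Constructing a Sparse Polynomial.**

**Lemma 3.4.** *Suppose that $\|z(J)\|_1\le\Lambda$ for all $J$, where $1\le\Lambda\le2^{\tilde O(1)}$. For any tolerance $\eta$, we can find in $\tilde O(n^{d-1})$ time a polynomial*
$$p(z)=\sum_{m\in\mathcal M}w(m)\frac{z^m}{m!},\qquad|\mathcal M|=\tilde O(n^{d-1}),$$
*such that $|p(z(J))-e^{S(J)}|\le\eta e^\Lambda$ for all $J$. All $w(m)$ and $\|m\|_1$ are at most $2^{\tilde O(1)}$.*

*Proof.* Apply Lemma 3.2 with parameters $\Lambda+1$ and $\eta'$, and set $w(m)=\prod_lw(m_l)$. Multiplying the estimates in part (a) gives
$$\Big|\sum_{m\in\mathbb N^d}w(m)\frac{z(J)^m}{m!}-e^{S(J)}\Big|\le2^d\eta'e^\Lambda.$$

Apply Lemma 3.3 to $u_{s,j}=\log|X^s_j|$ with $\gamma=\log(1+1/\Lambda)$. For $E\in\mathcal V$, put $y(E)=e^\gamma|z(E)|$. Then $\|y(E)\|_1\le\Lambda+1$, and
$$|z(J)|^m\le\max_{E\in\mathcal V}y(E)^m\qquad\text{for all }J\text{ and all }m\in\mathbb N^d.$$
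Let $W(E)=\prod_lW(y_l(E))$ and $\mathcal M=\bigcup_{E\in\mathcal V}W(E)$. For every tuple $J$,
$$\sum_{m\notin\mathcal M}w(m)\frac{|z(J)|^m}{m!}\le\sum_{E\in\mathcal V}\ \sum_{m\notin W(E)}w(m)\frac{y(E)^m}{m!}\le n^t\,d\,2^d\eta'e^{\Lambda+1}.$$
The last step applies part (b) to a coordinate that leaves its window and part (a) to the others. Taking $\eta'$ to be a small constant times $\eta n^{-t}$ finishes the proof. ∎

**Step 4: Summing over All Tuples.**

**Lemma 3.5.** *Fix $D\ge2$, and let $\mathcal M\subset\mathbb R^D$ have $\tilde O(n^{D-1})$ points. Suppose that these points, the points $u_{s,j}\in\mathbb R^D$, and the numbers $b(m),w(m),v_s(j)$ all have magnitude $2^{\tilde O(1)}$. Suppose also that $b(m)+\langle m,u(J)\rangle\le1$ for all $m\in\mathcal M$ and all $J$. Then the $n$ sums*
$$\sum_{J:\,j_1=i}\ \sum_{m\in\mathcal M}w(m)\,e^{b(m)+\langle m,u(J)\rangle}\prod_{s\ge2}v_s(j_s)$$
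*can be computed to any tolerance in $\tilde O(n^{D-1})$ time.*

*Proof.* For each $s\ge2$, call Theorem 2.1 with queries $\mathcal M$ and keys $u_{s,j}$. This gives
$$H_s(m)=\max_j\langle m,u_{s,j}\rangle,\qquad f_s(m)=\sum_jv_s(j)\,e^{\langle m,u_{s,j}\rangle-H_s(m)}.$$
The $i$-th required sum equals
$$\sum_{m\in\mathcal M}\Big(w(m)\prod_{s\ge2}f_s(m)\Big)\exp\Big(\langle m,u_{1,i}\rangle+b(m)+\sum_{s\ge2}H_s(m)\Big).$$
One more call computes it, with queries $(u_{1,i},1)$ and keys $(m,\,b(m)+\sum_{s\ge2}H_s(m))$.

All scores in the last call are at most $1$, and $|f_s(m)|\le n\max_j|v_s(j)|$. Errors from rounding the data and from the calls are therefore amplified by at most $2^{\tilde O(1)}$. This factor does not depend on the working precision, so $\tilde O(1)$ bits suffice. ∎

**Step 5: Equalizing the Rows.** The error in Lemma 3.4 is measured against a single bound $\Lambda$, whereas (2) differs from row to row. We first estimate each row's maximum.

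**Lemma 3.6.** *In $\tilde O(n^{d-1})$ time, we can find $\mu_i\in[\bar M_i+1,\bar M_i+2]$ for all $i$.*

*Proof.* Apply Lemma 3.3 to the points $\log|X^s_j|$ with $s\ge2$, taking $e^\gamma=1+1/(dB^t)$. For each listed tuple $E$, let $y(E)$ be $e^\gamma$ times the absolute value of the product of its keys. Put $q=|X^1_i|$, and compute $\mu_i=1+\max_E\langle q,y(E)\rangle$ for all $i$ by Theorem 2.1. Since $\bar M_i\le dB^t$, we have $\mu_i\le\bar M_i+2$.

Conversely, let $x$ be the absolute value of a product of keys with $\langle q,x\rangle=\bar M_i$, and put $m=q\odot x$. Some $y=y(E)$ satisfies $\langle m,\log y\rangle\ge\langle m,\log x\rangle$. Then
$$\langle q,y\rangle=\sum_lm_l\frac{y_l}{x_l}\ge\sum_lm_l\Big(1+\log\frac{y_l}{x_l}\Big)\ge\bar M_i.\qquad∎$$

**Algorithm 1.**

1. Compute the numbers $\mu_i$.
2. Cover $[1,dB^t+2]$ by $\tilde O(1)$ intervals of the form $[b,3b/2]$ with $b\ge1$. Place the $g$ nodes of Lemma 2.2 in each.
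3. For every node $\beta$, replace each query $X^1_i$ by $\beta X^1_i/\mu_i$. Write $z_\beta$ and $S_\beta$ for the resulting products and scores. Obtain $p_\beta$ from Lemma 3.4 with $\Lambda=\beta$.
4. Compute $Y_{\beta,i}=\sum_{J:\,j_1=i}e^{-\beta}p_\beta(z_\beta(J))\prod_{s\ge2}v_s(j_s)$ for all $\beta$ and $i$.
5. Estimate $e^{-\mu_i}Z_i(v)$ by $\sum_\beta c_\beta(\mu_i)Y_{\beta,i}$, summing over the nodes of an interval that contains $\mu_i$.

*Proof of Theorem 1.3.* Lemma 3.1 covers $d=1$, so let $d\ge2$. Line 3 is valid because $\|z_\beta(J)\|_1\le\beta$.

For line 4, split the monomials into $2^d$ classes according to the parities of their exponents. Within a class, the sign of $(X^s_j)^m$ depends only on $(s,j)$. Absorb this sign into $v_s(j)$ when $s\ge2$, and into the output when $s=1$. Apply Lemma 3.5 to the logarithms of the absolute values of the rescaled input, with $b(m)=-\log m!-\beta$. Its hypothesis holds because $|z|^m/m!\le e^{\|z\|_1}$.

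For correctness, fix $J$ in row $i$ and put $\alpha=S(J)/\mu_i-1\le0$. Then $e^{\alpha\mu_i}=e^{S(J)-\mu_i}$ and $e^{\alpha\beta}=e^{S_\beta(J)-\beta}$. Every interval in line 2 has $5I\subset[0,\infty)$. Lemmas 2.2 and 3.4 give
$$\Big|e^{S(J)-\mu_i}-\sum_\beta c_\beta(\mu_i)\,e^{-\beta}p_\beta(z_\beta(J))\Big|\le2^{-g}+O(\eta\log g). \tag{5}$$
Summing over a row with the weights $v$ multiplies this error by at most $(nB)^t$. Since $\mu_i\le M_i+\Phi+2$, we meet (2) with $g$ and $\log(1/\eta)$ both $O(\Phi+t\log(nB/\varepsilon))$.

There are $\tilde O(1)$ nodes, so the expected time is $\tilde O(n^{d-1})$. Stopping at a large constant multiple of this time gives the stated worst-case bound. ∎

Each monomial in (5), multiplied by a function of $i$, is a rank-one tensor. Multiplying row $i$ by $e^{\mu_i}/Z_i(\mathbf 1)\le e^{\Phi+2}$ turns (5) into an approximation of $A$. This proves the upper bound in Theorem 1.7.

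## 4 The Complexity of Clique Attention

For clique attention, a Gaussian takes the place of the Taylor series. All terms of the expansion are then positive, whatever the signs of the input.

*Proof of Theorem 1.4.* Round the entries to $\tilde O(1)$ bits as before. Let $S$ denote the clique score, and put
$$\sigma(J)=\sum_sX^s_{j_s},\qquad u_{s,j}=\big(X^s_j,\,-\tfrac12\|X^s_j\|_2^2\big)\in\mathbb R^{d+1}.$$
Expanding the squares shows that, for every $m\in\mathbb R^d$,
$$S(J,m):=S(J)-\tfrac12\|m-\sigma(J)\|_2^2=\langle(m,1),u(J)\rangle-\tfrac12\|m\|_2^2. \tag{6}$$
Let $r=\tilde O(1)$ be a large integer, and let $\mathcal B$ be the box $\|m\|_\infty\le tB+r$. We use Lemma 3.3 with $D=d+1$, choosing $\gamma$ so that its loss in direction $(m,1)$ is at most $1$ for all $m\in\mathcal B$.

First apply the lemma to the keys alone. Let $J$ be optimal in row $i$, and take $m=\sigma(J)$. Some listed key tuple $E$ satisfies
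$$S((i,E))\ge S((i,E),m)\ge S(J,m)-1=M_i-1.$$
The score $S((i,E))$ is affine in $X^1_i$. So Theorem 2.1 finds $\mu_i=\max_ES((i,E))\in[M_i-1,M_i]$ for all $i$.

Subtract $\mu_i$ from the scores in row $i$ and from the last coordinate of $u_{1,i}$. This preserves (6) and the output. Every row maximum now lies in $[0,1]$.

Let $\mathcal G=(\frac1r\mathbb Z)^d$ and $c=(r\sqrt{2\pi})^{-d}$. By Poisson summation, uniformly in $\sigma$,
$$c\sum_{m\in\mathcal G}e^{-\|m-\sigma\|_2^2/2}=1\pm O(e^{-r}).$$
The terms with $\|m-\sigma\|_\infty>r$ contribute $O(e^{-r})$.

Apply Lemma 3.3 again, this time to all $t$ point sets. Let $\mathcal M$ be the set of grid points within $\ell_\infty$ distance $r$ of some $\sigma(E)$ with $E\in\mathcal V$. It has $\tilde O(n^d)$ points.

Fix a tuple $J$. Grid points outside $\mathcal B$ are more than $r$ away from $\sigma(J)$. For a grid point $m\in\mathcal B\setminus\mathcal M$, some $E\in\mathcal V$ has $S(J,m)\le S(E,m)+1$, and $m$ is more than $r$ away from $\sigma(E)$. Summing the Gaussian tails for $J$ and for all $E$ gives
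$$\Big|e^{S(J)}-c\sum_{m\in\mathcal M}e^{S(J,m)}\Big|=O(n^te^{-r}).$$
For $r$ a large multiple of $t\log(nB/\varepsilon)$, the resulting row sums meet (2). Since $S(J,m)\le1$, Lemma 3.5 computes them in $\tilde O(n^d)$ time, using the points $(m,1)$ and $b(m)=-\frac12\|m\|_2^2$. ∎

## 5 Lower Bounds for Tensor Attention

We begin by recovering the largest score from the normalized output. We set the values equal to the keys, as [HC26] does for $t=2$. Let $G=t\log n+5$.

**Lemma 5.1.** *For a given $\tau$, one call to $\mathsf{TAttC}(n,d,t,B,1/(dB))$ distinguishes $\max_JS(J)=\tau$ from $\max_JS(J)\le\tau-G$. This remains true after rounding the entries to $O(t\log B)$ bits.*

*Proof.* Set $V^s=X^s$. Then $\langle X^1_i,O_i\rangle$ is the expected score in row $i$. It equals $\log Z_i(\mathbf 1)$ minus the entropy of that row of $A$. It therefore lies in $[M_i-t\log n,M_i]$. The output error changes it by at most $1$, and rounding changes every score by at most $1$. The largest estimate is thus at least $\tau-t\log n-2$ in the first case, and at most $\tau-t\log n-3$ in the second. ∎

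### 5.1 Reductions from $k$-SUM

In $k$-SUM, we are given lists $L_1,\dots,L_k$ of $n$ integers in $[-U,U]$. We must decide whether some $a_s\in L_s$ satisfy $\sum_sa_s=0$.

**Theorem 5.2 (Formal Theorem 1.5).** *Let $2\le k\le t$. In time $n\cdot\mathrm{poly}(t,\log(nU))$, $k$-SUM reduces to one instance of tensor attention of order $t$ with $B,1/\varepsilon=O(t^3U^2\log n)$. The instance can be chosen in either of two forms:*

*(a) $d=2$, with positive keys and one negative coordinate in each query;*

*(b) $d=k$, with positive queries and keys.*

*Proof.* We define the first $k$ matrices, with one row of $X^s$ for each $a\in L_s$. The remaining key matrices consist of ones and do not affect the scores.

(a) Put $x_a=e^{a/(kU)}$. The key for $a$ is $(x_a,x_a^2)$, and the query for $a$ is $\beta(2x_a,-x_a^2)$. With $\sigma=\sum_sa_s/(kU)\in[-1,1]$, the score is
$$\beta(2e^\sigma-e^{2\sigma})=\beta-\beta(e^\sigma-1)^2.$$
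Solutions have score $\beta$. Since $|e^\sigma-1|\ge|\sigma|/2$, all other tuples have score at most $\beta-\beta/(4k^2U^2)$. Take $\beta=4k^2U^2G$ and apply Lemma 5.1.

(b) Put $x_a=\frac1k(1+\frac a{2U})$. The row for $a\in L_s$ is
$$e^{-x_a}\,(1,\dots,1,x_a,1,\dots,1),$$
with $x_a$ in position $s$. Multiply the queries by $\beta$. With $\sigma=\sum_sx_{a_s}\in[\frac12,\frac32]$, the score is $\beta\sigma e^{-\sigma}$.

On this interval, $\sigma e^{-\sigma}$ has its maximum at $1$ and has second derivative at most $-1/10$. Solutions have $\sigma=1$ and score $\beta/e$. All other tuples have $|\sigma-1|\ge1/(2kU)$, and hence score at most $\beta/e-\beta/(80k^2U^2)$. Take $\beta=80k^2U^2G$ and apply Lemma 5.1. ∎

Zero columns extend both reductions to larger $d$. Taking $k=3$ and combining with Theorem 1.3 proves Corollary 1.6.

Subset Sum is the case $n=2$, with one list holding the negated target and one list $\{0,a\}$ for each item $a$. Part (a) therefore shows NP-hardness at $d=2$ when the order is part of the input.

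Moreover, $k$-SUM is $\mathsf{W}[1]$-hard already for $U=n^{O(k)}$ [ALW14]. So, unless $\mathsf{W}[1]$ has randomized fixed-parameter algorithms, signed inputs at $d=2$ admit no running time $f(t)\,(n\log(B/\varepsilon))^{O(1)}$. Under the same assumption, nonnegative inputs admit no running time $f(d,t)\,(n\log(B/\varepsilon))^{O(1)}$ with an absolute exponent.

### 5.2 Unconditional Lower Bounds on Rank

**Lemma 5.3.** *Let $t=2k$. Suppose that all tuples with $(j_1,\dots,j_k)=(j_{k+1},\dots,j_{2k})$ have the same score, and that every other score is smaller by at least $G$. Then $\mathrm{rank}_{1/4}(A)\ge n^k/2$.*

*Proof.* View tensors as $n^k\times n^k$ matrices indexed by the two halves of $J$. This does not increase rank. For each $i$, the $n^{k-1}$ diagonal tuples with $j_1=i$ share all but $e^{-5}$ of the probability equally.

Let $\tilde A$ be an approximation of rank $R$, and put $F=n^{k-1}\tilde A-\mathrm{Id}$. The absolute values of the entries of $F$ sum to at most $(1/4+2e^{-5})n^k\le n^k/2$. This also bounds the sum of its singular values. On the kernel of $\tilde A$, the matrix $F$ acts as $-\mathrm{Id}$. So it has at least $n^k-R$ singular values of size at least $1$, and $R\ge n^k/2$. ∎

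*Proof of the lower bounds in Theorem 1.7.* For the nonnegative example, let $k=d-1$, and let $\theta_1,\dots,\theta_n$ be equally spaced in $[\pi/6,\pi/3]$. For $s\le k$, set
$$X^s_j=X^{k+s}_j=(1,\dots,1,\cos\theta_j,\sin\theta_j,\dots,\sin\theta_j),$$
with the cosine in position $s$. The product over either half of a tuple is a unit vector written in spherical coordinates, and the score is the inner product of the two vectors.

If the halves first differ at index $s$, the vectors differ by $\Omega(1/n)$ in coordinate $s$. The score is then $1-\Omega(1/n^2)$. Scaling the queries by $O(n^2\log n)$ gives the hypothesis of Lemma 5.3.

For the signed example, let $k=\lfloor t/2\rfloor$. Apply construction (a) of Theorem 5.2 to the $2k$ lists
$$L_s=\{jn^{s-1}:0\le j<n\},\qquad L_{k+s}=-L_s\qquad(s\le k).$$
By uniqueness of base-$n$ expansions, a tuple sums to zero exactly when its halves agree. Lemma 5.3 applies again.

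To reach order $t>2k$, append key matrices of ones. Summing an approximation over the added indices increases neither its rank nor its $\ell_1$ error, so both bounds persist. ∎

## 6 Conclusion

In constant head dimension, nonnegative tensor attention has an exponent bounded independently of its order, at every temperature. A single negative coordinate is enough to encode Subset Sum.

Three questions remain. First, our $n^{d-1}$ bound is optimal for rank, but our reduction only reaches $d$-SUM, which can be solved in $\tilde O(n^{\lceil d/2\rceil})$ time. Can an algorithm that avoids low-rank approximation do better? Second, is third-order attention truly subquadratic for signed inputs at $d=2$, or for nonnegative inputs at $d=3$? By Theorem 5.2, either result would extend the recent subquadratic algorithms for 3SUM. Finally, which other families of attention polynomials from [CPA26] have a bounded exponent at any temperature?
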